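# On Simultaneous Asymptotic Min-Max Optimality of One Recursive Algorithm over Regular Convex Disturbance Classes, with Application to Closed-Loop Identification of Stable ARMAX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Identification of a stable dynamic system with a smooth, linear or nonlinear, prediction model is considered when the disturbance law may change at every step. An opponent who knows the past, the parameters and the algorithm selects the conditional laws of the noise and the input from two convex classes. The noise is centered either by symmetry or by finitely many bounded moment restrictions. Under identifiability, bounded information and a moment bound, the local asymptotic min-max mean-square error is shown to equal the largest Cramér-Rao bound over the stationary disturbances admitted by the classes. This value is attained by a recursive Newton-Raphson type algorithm with polylogarithmic memory, operating on a known compact parameter set. The algorithm uses neither the classes nor the weighting of the loss, so it is min-max for all of them at once. The results cover minimal, stable and invertible ARMAX systems, without a positive real condition and under unknown saturated feedback with dither. Examples show that white noise need not be least favorable.

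**Keywords:** Recursive algorithms, min-max robustness, parameter estimation, closed-loop identification, nonstationary noise, martingales.

## 1 Introduction

Robust identification rests on Huber's min-max theorem [2, 3]. If independent errors have a common law in a convex class of symmetric laws, the best guaranteed accuracy is given by the member with the least Fisher information. Recursive versions were developed in [4–6]. Kovačević, Kovačević and Đurović [1] posed the corresponding game for dynamic systems and described two obstacles. The least favorable law solves a nonclassical variational problem, and the optimal gain depends on the unknown disturbance. They therefore studied the consistency of a suboptimal algorithm.

There is a third obstacle. Outliers may come in patches, their statistics may depend on the operating point, and the input may be generated by an unknown controller. Since the noise both masks and excites a dynamic system, such dependence can change the value of the game.

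The closest results leave this case open. Adaptive estimators attain the Cramér-Rao bound for a fixed law of independent innovations [7–9]. Efficiency under conditional moment restrictions is understood for independent samples and for a fixed ergodic Markov chain [10, 11]. Robustness has been studied for location under weak dependence [12], and for autoregression under infinitesimal contamination [13]. For adversarial disturbances and adaptive designs, [14–16] give error rates and valid inference, but not the exact min-max risk. An opponent selecting laws adaptively from a convex class appears in hypothesis testing in [17].

This article determines the value of the game for general prediction models and arbitrarily varying disturbances. It also shows that one recursive algorithm attains the value for every regular class simultaneously, without solving any variational problem. The same algorithm attains the Cramér-Rao bound of each ergodic disturbance in the class. Asymptotically, therefore, no choice has to be made between min-max protection and adaptation.

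The construction combines a growing set of moment conditions, as in [18, 19], with an average of Newton gains over many forgetting factors. The averaging is suggested by calibrated forecasting [20], and by the observation that a bounded sequence cannot fluctuate on most time scales [21, 22].

## 2 Problem Formulation

Let a system with scalar output $y$, input $u$ and noise $\xi$ be described by

$$y(i)=f(\Theta,Y(i-1))+\xi(i),\qquad i\ge1. \tag{1}$$

The prediction model $f$ is known, and $\Theta$ belongs to a known compact set $\mathcal T\subset R^d$. Here $Y(i)$ is the sequence of pairs $(y(i),u(i)),(y(i-1),u(i-1)),\ldots$, and $X(i)$ will denote the same sequence with $\xi$ in place of $y$. All signals vanish for $i\le0$.

These sequences belong to the Banach space $\mathcal E$ with norm $\|X\|=\sum_{n\ge0}\lambda^n|X_n|$, where $\lambda\in(0,1)$ is given. The shift $\sigma$ deletes the first pair, so $\sigma X(i)=X(i-1)$. The main example is the ARMAX system

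$$A(q^{-1})y(i)=B(q^{-1})u(i)+C(q^{-1})\xi(i),\qquad f=\Big(1-\frac AC\Big)y(i)+\frac BC\,u(i), \tag{2}$$

where $A(0)=C(0)=1$, $B(0)=0$, and $\Theta$ collects the remaining coefficients.

To specify the center of the noise, fix an at most countable family $\Psi=\{\psi_1,\psi_2,\ldots\}$ of $C^2$ functions with $|\psi|,|\psi'|,|\psi''|\le1$ and $\psi_1'>0$. A law $p$ is *centered* if $\int\psi\,dp=0$ for all $\psi\in\Psi$. Two cases are of main interest.

- **(S)** $\psi_1=\tanh$, and the other functions are $\sin(\omega x)/(1+\omega^2)$ with rational $\omega$. Centered then means symmetric.
- **(F)** $\Psi$ is finite. This includes bounded noise with zero mean and no symmetry.

Let $P$ be a class of centered laws and $P_u$ a class of input laws, both with bounded moments of some order $\delta\in(0,1]$. Let $P_r$ consist of the centered laws that can be coupled with a member of $P$ so that $E|x-x'|^\delta\le r$. In particular, $P_0=P$.

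An *environment* of class $\mathcal D_r$ is a process $(\xi(i),u(i))$, adapted to a filtration $\{\mathcal F_i\}$, such that

- the law of $\xi(i)$ given $\mathcal F_{i-1}$ belongs to $P_r$;
- the law of $u(i)$ given $\mathcal F_{i-1}$ and $\xi(i)$ belongs to $P_u$.

No stationarity or mixing is required. If $P_u$ consists of the mixtures of $N(x,1)$ with $|x|\le x_0$, the input may be any saturated nonlinear time-varying feedback plus a dither.

For a positive definite matrix $W$, put $|x|_W^2=x^TWx$. The risk of an estimator $T_i=T_i(Y(i))$ is

$$\mathcal R_i(T,r)=\sup_{|\Theta'-\Theta|\le r}\ \sup_{\mathcal D_r}\ i\,E|T_i-\Theta'|_W^2, \tag{3}$$

where the data are generated with the parameter $\Theta'$. The problem is to minimize (3) as $i\to\infty$ and then $r\to0$. As in [10], the neighborhoods exclude superefficiency. The supremum precedes the limit in $i$, so the opponent may also use the sample size.

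## 3 Stationary Regimes and the Min-Max Value

Define the information of a centered law by

$$I(p)=\sup_{\psi\in\operatorname{span}\Psi}\int(2\psi'-\psi^2)\,dp. \tag{4}$$

This functional is convex and weakly lower semicontinuous. Since $\psi_1'>0$, it is bounded away from zero on every tight class.

In case (S), $I(p)$ is the Fisher information. It equals $\int p'^2/p$ for an absolutely continuous density, and is infinite otherwise. Huber [3, Ch. 4, Theorem 4.2] proves this for the supremum over compactly supported $C^1$ functions. For symmetric $p$ only odd functions matter, and each of these, together with its derivative, is a bounded pointwise limit of sine polynomials with rational frequencies (periodize and take Fejér means). Integration by parts gives the opposite inequality.

A *regime* is the law $\mu$ on $\mathcal E$ of the history of a stationary process $(\xi(t),u(t))$, $-\infty<t<\infty$, whose conditional laws belong to $P$ and $P_u$ as above. The set of regimes is denoted by $\mathcal M$.

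In a regime, let $p$ be the law of the present noise given the past. Let $Z=\nabla f(\Theta,Y)$ be the gradient of the predictor with respect to the parameter, where $Y$ is the stationary past of the data. With $0\cdot\infty=0$, put

$$J_\mu(a)=E\{I(p)(a^TZ)^2\},\qquad x^TV_\mu x=\sup_{a\in R^d}\{2x^Ta-J_\mu(a)\}. \tag{5}$$

Thus $V_\mu$ is the Cramér-Rao matrix of the regime. It inverts $J_\mu$ on the subspace where this form is finite, and vanishes on the orthogonal complement. The value of the game will be

$$v=\sup_{\mu\in\mathcal M}\operatorname{Tr}\{WV_\mu\}. \tag{6}$$

The formulation in [1, 6] corresponds to restricting (6) to white noise. Huber's saddle point argument does not extend directly to (6), because the quantity being maximized is a convex function of the information matrix. The algorithm below follows the opponent's changes instead of fixing an influence function in advance.

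## 4 Recursive Newton-Raphson Type Algorithm

Time is divided into epochs $N\le i<2N$, where $N=2^k$ and $k\ge1$. In epoch $k$ put

$$K=\lceil\log(k+1)\rceil,\qquad S=\lceil\sqrt k\,\rceil,\qquad \gamma_s=N^{-(1+s/S)/4},\quad 0\le s\le S.$$

Let $\tilde Y(i)$ be $Y(i)$ with all but its first $k^2$ pairs replaced by zero. Define

$$\nu(i,\theta)=y(i)-f(\theta,\tilde Y(i-1)),\qquad w(Y)=(1+\|Y\|)^{-2\kappa}.$$

Here $\kappa$ is the growth exponent in assumption A1 below, equal to 1 for (2). The norm is computed recursively from $\|Y(i)\|=|(y(i),u(i))|+\lambda\|Y(i-1)\|$.

**Linearization point.** Epoch $k$ uses a fixed point $\theta_k\in\mathcal T$, with $\theta_1$ arbitrary. During the epoch, $\theta_{k+1}$ is found by a search with stages $l=0,\ldots,\lceil k/3\rceil-1$, each using the next $\lfloor N/k\rfloor$ samples.

The search starts from the center $\theta_k$. Put $\rho_l=2^{-l}\operatorname{diam}\mathcal T$. The candidates at stage $l$ are the current center and the points of $\mathcal T\cap(\rho_l/K)\mathbb Z^d$ within distance $2\rho_l$ of it. The next center is a candidate minimizing the stage average of

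$$w(Y(i-1))\,F(\nu(i,\theta)),\qquad F'=\psi_1. \tag{7}$$

The last center is $\theta_{k+1}$.

**Transformed residuals.** Enumerate as $g_1,g_2,\ldots$ all functions

$$w(Y)\cos\langle\omega,Y\rangle\,\psi(x),\qquad w(Y)\sin\langle\omega,Y\rangle\,\psi(x),$$

where $\psi\in\Psi$ and $\omega$ is a finitely supported rational sequence. Arrange that the frequency of $g_n$ involves only the first $n$ pairs of $Y$. Let $g=(g_1,\ldots,g_K)^T$, let $g'$ be its derivative in $x$, and put

$$g(i)=g(Y(i-1),\nu(i,\theta_k)),\qquad D(i)=g'(Y(i-1),\nu(i,\theta_k))\,\nabla f(\theta_k,\tilde Y(i-1))^T.$$

**Gain.** For $s=1,\ldots,S$, run the following filters from zero at the start of each epoch:

$$\begin{aligned}M_s(i)&=(1-\gamma_s)M_s(i-1)+\gamma_sD(i),\\ Q_s(i)&=(1-\gamma_s)Q_s(i-1)+\gamma_sg(i)g^T(i).\end{aligned} \tag{8}$$

With $\mathbf I$ denoting an identity matrix, define the following functions of a pair $(M,Q)$:

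$$J_K=M^T(Q+\mathbf I/K)^{-1}M,\quad V_K=(J_K+\mathbf I/K)^{-1},\quad \Lambda_K=V_KM^T(Q+\mathbf I/K)^{-1}. \tag{9}$$

The gain is the average

$$\Lambda(i)=\frac1S\sum_{s=1}^S\Lambda_K(M_s(i-1),Q_s(i-1)). \tag{10}$$

**Estimate.** Starting from zero, and without resetting, update

$$R(i)=R(i-1)+\Lambda(i)D(i),\qquad b(i)=b(i-1)+\Lambda(i)[g(i)+D(i)\theta_k]. \tag{11}$$

Put $\hat\Theta(i)=R^{-1}(i)b(i)$ if this vector exists and belongs to $\mathcal T$. Otherwise put $\hat\Theta(i)=\theta_k$.

**Remark 1** *When the first alternative applies at two successive instants, (11) has the Newton-Raphson form*

$$\hat\Theta(i)=\hat\Theta(i-1)+R^{-1}(i)\Lambda(i)\big[g(i)-D(i)(\hat\Theta(i-1)-\theta_k)\big].$$

**Remark 2** *The algorithm does not depend on $P$, $P_u$, $\delta$ or $W$. It stores $O(\log^2i)$ numbers. Each step uses $O(K^d)$ evaluations of the truncated predictor and $O(SK^3)$ operations for the gain.*

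## 5 Convergence Analysis

The lower bound uses the Hájek-Le Cam theorem [23, Theorem 3.11.5] in the following form.

**Lemma 1** *Consider a sequence of experiments indexed by $a$ in a Euclidean space. Suppose that, under $a=0$, the log-likelihood ratios equal $a^T\Delta_i-a^TJa/2+o_P(1)$, where $J\succ0$ and $\Delta_i$ converges in law to $N(0,J)$. Then any statistics $T_i$ satisfy*

$$\sup_{\mathcal A\ \mathrm{finite}}\ \liminf_{i\to\infty}\ \max_{a\in\mathcal A}E_a|T_i-a|_W^2\ge\operatorname{Tr}\{WJ^{-1}\}.$$

The upper bound uses a deterministic property of the filter bank, proved in Appendix A. On average over the bank, the next term of an arbitrary bounded sequence may be replaced by its forecast.

**Lemma 2** *Let $x_1,\ldots,x_n$ lie in a convex subset of a Euclidean space that contains zero and on which $|x|\le c_1$. Let $\phi$ be a vector field on this set, with bound and Lipschitz constant $c_2$. Suppose that $0<\gamma_0\le1$ and $\gamma_s=\rho^s\gamma_0$, with $0<\rho<1$. Define $\bar x_s(t)=(1-\gamma_s)\bar x_s(t-1)+\gamma_sx_t$, with $\bar x_s(0)=0$. Then*

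$$\Big|\frac1S\sum_{s=1}^S\sum_{t=1}^n\langle\phi(\bar x_s(t-1)),\,x_t-\bar x_s(t-1)\rangle\Big|\le2c_1c_2\Big(\frac1{\gamma_S}+nc_1\rho+\frac n{\sqrt S}\Big).$$

The main result is the following.

**Theorem 1** *Consider the system (1) and the algorithm (7)–(11) under these conditions:*

- *A1 $\Theta$ is interior to $\mathcal T$. The functions $f,\nabla f,\nabla^2f$ are continuous on $\mathcal T\times\mathcal E$. For some $c$ and $\kappa\ge1$, on every ball $\|Y\|\le\rho$ they are bounded by $c(1+\rho)^\kappa$, and $f,\nabla f$ are Lipschitz in $Y$ with this constant.*
- *A2 For $\Theta'$ near $\Theta$, all noise and input values, and all $i\ge0$, the system satisfies $Y(i)=G(\Theta',X(i))$. The $\mathcal E$-valued map $G$ is jointly continuous, and Lipschitz in $X\in\mathcal E$ uniformly in $\Theta'$.*
- *A3 $P$ and $P_u$ are nonempty, convex and weakly closed, with bounded moments of order $\delta$. The members of $P$ are centered.*
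- *A4 In every regime, $\Pr\{f(\theta,Y)\ne f(\Theta,Y)\}>0$ for each $\theta\in\mathcal T\setminus\{\Theta\}$, and $\Pr\{a^TZ\ne0\}>0$ for each $a\ne0$.*

*Then the following statements hold for every $W\succ0$.*

*(a) The supremum (6) is finite and attained, and*

$$\lim_{r\to0}\limsup_{i\to\infty}\mathcal R_i(\hat\Theta,r)\le v.$$

*(b) If the true parameter is $\Theta$, then $\hat\Theta(i)\to\Theta$ with probability one (w.p.1) in every environment of $\mathcal D_0$. If the noise and input follow an ergodic regime $\mu$, then*

$$\limsup_{i\to\infty}i\,E|\hat\Theta(i)-\Theta|_W^2\le\operatorname{Tr}\{WV_\mu\}.$$

*(c) Suppose, in addition, that the classes are regular in the following sense:*

- *A5 Either (S) holds and $\sup_PI(p)<\infty$, or (F) holds and $\Psi$ is linearly independent in $L^2(p)$ for every $p\in P$. Moreover, either $f$ is affine in $\theta$, or $P$ and $P_u$ have bounded moments of order $\kappa$.*

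*Then every estimator $T$, recursive or not, satisfies*

$$\liminf_{i\to\infty}\mathcal R_i(T,r)\ge v\qquad\text{for all small }r>0.$$

*In case (S), this remains true with $\mathcal D_0$ in place of $\mathcal D_r$ in (3).*

The proof is given in Appendix B. Under A1–A5, $v$ is the min-max value, and an estimator designed for the particular $P$, $P_u$ and $W$ cannot improve on $\hat\Theta$.

Assumptions A1 and A2 express fading memory of the predictor and the plant. Assumption A3 admits atoms and Cauchy tails, and A4 is an identifiability condition. No sector or passivity condition, such as A6 or Remark 4 of [1], is imposed. On the other hand, the unstable systems and vanishing excitation allowed in [1] are not covered.

**Corollary 1** *Consider (2), with $A$ and $C$ stable throughout $\mathcal T$ and $\Theta$ interior to $\mathcal T$. Suppose that at $\Theta$ the polynomials $A,B,C$ have no common factor, and that at least one is nonzero and of its full prescribed degree. Assume A3, and that $P$ contains no point mass. If the model has an input, assume the same of $P_u$. Then A1, A2 and A4 hold with $\kappa=1$ and $\lambda$ sufficiently close to one.*

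*Proof.* The maps $f$ and $G$ are linear filters. Their coefficients, and the parameter derivatives of these, decay exponentially and uniformly on $\mathcal T$. This gives A1 and A2.

If A4 fails, a linear combination of past outputs and inputs vanishes w.p.1 in some regime. Its most recent variable with a nonzero coefficient would be determined by the earlier ones, which is excluded. Thus all coefficients vanish.

Let $\dot A,\dot B,\dot C$ be the polynomials without constant terms that correspond to $\theta-\Theta$, or to $a$. In both cases $\dot AC=A\dot C$ and $\dot BC=B\dot C$. Bézout's identity gives $(\dot A,\dot B,\dot C)=H\cdot(A,B,C)$ for a polynomial $H$ with $H(0)=0$. The degree condition forces $H=0$, a contradiction. ∎

## 6 Examples

For a finite impulse response model with a fixed white input of finite variance, the law of $Z$ does not depend on the noise. Then (6) gives

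$$v=\frac{\operatorname{Tr}\{W(E\,ZZ^T)^{-1}\}}{\min_PI(p)},$$

which is the classical value [2, 5]. The situation changes when the noise excites the system.

Consider $y(i)=\xi(i)+\theta\xi(i-1)$ at $\Theta=0$, with $W=1$. Let $P$ consist of the zero-mean laws on $[-1,1]$ with variance at least $s\in(0,1)$. Take $\Psi=\{\psi_1\}$, with $\psi_1$ linear on $[-2,2]$. Then $I(p)=1/\operatorname{var}p$ and $Z=\xi(i-1)$, so every white noise has $V_\mu=1$. Nevertheless,

$$v=\frac{(1+s)^2}{4s}. \tag{12}$$

To prove this, put $\beta=4/(1+s)^2$. For $0\le z\le1$ and $x\ge s$,

$$z/x+\beta(x-z)\ge\beta s.$$

Indeed, the left side is affine in $z$. It is at least $\beta s$ at $z=0$, and at least $2\sqrt\beta-\beta=\beta s$ at $z=1$. Substitute $z=Z^2$ and $x=\operatorname{var}p$, which have equal means in every regime. This gives $J_\mu(1)\ge\beta s$.

Equality holds for the noise with values $0,\pm1$ whose conditional variance is $s$ after a zero and $(1+s)/2$ otherwise. Thus the white noise bound can underestimate the min-max risk by an arbitrarily large factor.

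A strict gap also occurs in the contaminated normal class.

**Theorem 2** *Consider an ARMAX system as in Corollary 1, with standard normal white input and at least one unknown coefficient in $A$ or $C$. In case (S), let*

$$P=\{p=(1-\varepsilon)N(0,1)+\varepsilon h:\ h\text{ symmetric},\ \operatorname{var}p\le L_0,\ I(p)\le L_0\},$$

*where $0<\varepsilon<1$ and $L_0>1/(1-\varepsilon)$. For every $W\succ0$, the value $v$ is strictly larger than the maximum of $\operatorname{Tr}\{WV_\mu\}$ over white noises with law in $P$.*

The proof, in Appendix C, identifies the reason. When $Z$ is small, the current measurement carries little information. The opponent can then reduce the noise at little cost and deprive later measurements of excitation.

## 7 Conclusion

For stable identifiable systems and regular convex disturbance classes, the local asymptotic min-max risk has been shown to equal the largest stationary Cramér-Rao bound. One recursive algorithm attains this value for all such classes and all positive definite quadratic losses. It is also strongly consistent and attains the bound of each ergodic regime.

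The results are asymptotic. The remainder supplied by Lemma 2 decreases only logarithmically, and no claim is made about performance on short records.

## Appendix

## A Proof of Lemma 2

Write

$$x_t-\bar x_s(t-1)=\frac{\bar x_{s-1}(t)-\bar x_{s-1}(t-1)}{\gamma_{s-1}}+[\bar x_{s-1}(t-1)-\bar x_s(t-1)].$$

The vector $\phi(\bar x_s(t))$ changes by at most $2c_1c_2\gamma_s$ in one step. Summation by parts bounds the contribution of the first term by $c_1c_2/\gamma_S+2nc_1^2c_2\rho$.

For the second term, extend $x_t$ by zero. The filter with rate $\gamma$ has frequency response $1/(1+\tau z)$, where $\tau=(1-\gamma)/\gamma$ and $z=1-e^{-\mathrm i\omega}$. Since $\operatorname{Re}z\ge0$, the total variation of this response in $\tau$ is at most

$$\int_0^\infty\frac{|z|\,d\tau}{1+\tau^2|z|^2}\le\frac\pi2.$$

Parseval's identity therefore gives

$$\sum_s\sum_t|\bar x_{s-1}(t)-\bar x_s(t)|^2\le(\pi/2)^2nc_1^2.$$

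By the Cauchy-Schwarz inequality, the second term contributes at most $(\pi/2)c_1c_2n/\sqrt S$. ∎

## B Proof of Theorem 1

Throughout, $c$ denotes a positive constant that may change. In B.1–B.4, constants and order symbols are uniform over $|\Theta'-\Theta|\le r$ and $\mathcal D_r$, for sufficiently small $r\le1$. Laws on $\mathcal E$ carry the weak topology. The martingale inequalities of Azuma, Burkholder and Lenglart are used in their standard forms.

### B.1 Local empirical laws

The first step uses the description of stationary strategies by linear inequalities, familiar from Markov decision theory [24].

**Lemma 3** *The set $\mathcal M$ is nonempty and compact. For every open $\mathcal U\supset\mathcal M$ there are $r,c>0$ with the following property. Let deterministic weights $0\le\alpha_t\le\gamma$ have sum one, and be supported and monotone on a finite interval of positive times. In every environment of $\mathcal D_r$, the law $\hat\mu$ giving mass $\alpha_t$ to $X(t)$ satisfies*

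$$\Pr\{\hat\mu\notin\mathcal U\}\le c\gamma^{24}.$$

*Proof.* Write $X_0=(\xi,u)$. A law $\mu$ is a regime if and only if $\int h\,d\mu\le0$ for all functions $h$ of the following three types:

$$\begin{gathered}\beta(X)-\beta(\sigma X),\\ \beta(\sigma X)\Big[\phi(\xi)-\max_{p\in P}\int\phi\,dp\Big],\\ \beta(\xi,\sigma X)\Big[\phi(u)-\max_{p\in P_u}\int\phi\,dp\Big].\end{gathered}$$

Here $\beta$ is bounded and continuous, and nonnegative in the last two types. The function $\phi$ is Lipschitz with compact support.

The first type expresses stationarity. The other two, applied to a countable dense set of functions $\phi$, place the conditional laws in the compact convex sets $P$ and $P_u$, by the separation theorem. Hence $\mathcal M$ is closed. It contains the white noises.

The function $L(X)=\sum_n(n+1)^{-2}|X_n|^{\delta/48}$ has compact sublevel sets, because on each of them $|X_n|$ has a polynomial bound. Thus $\mathcal K=\{\mu:\int L\,d\mu\le c_0\}$ is compact. For large $c_0$ it contains $\mathcal M$, so $\mathcal M$ is compact.

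Next,

$$\int L\,d\hat\mu=\sum_t\alpha_t'\,|(\xi(t),u(t))|^{\delta/48},\qquad \sum_t\alpha_t'\le2,\quad 0\le\alpha_t'\le2\gamma.$$

The random factors have bounded conditional means and bounded moments of order 48. After increasing $c_0$, Burkholder's inequality gives $\Pr\{\hat\mu\notin\mathcal K\}\le c\gamma^{24}$.

The compact set $\mathcal K\setminus\mathcal U$ is covered by finitely many sets $\{\mu:\int h\,d\mu>\eta\}$ with $\eta>0$. For $h$ of the first type, summation by parts gives $|\int h\,d\hat\mu|\le c\gamma$. For the other types, $E\{h(X(t))\mid\mathcal F_{t-1}\}\le cr$. If $r$ is small, Azuma's inequality bounds the probability of each such set by $2e^{-c/\gamma}$. ∎

### B.2 Approximation of the information

For a law $\mu$ on $\mathcal E$, put $Y=G(\Theta',\sigma X)$ and $\nu=\xi+f(\Theta',Y)-f(\theta,Y)$. Define

$$(M,Q)(\theta,\Theta',\mu)=\int\big(g'(Y,\nu)\nabla f(\theta,Y)^T,\ g(Y,\nu)g^T(Y,\nu)\big)\,d\mu. \tag{13}$$

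The integrand is bounded and jointly continuous, so (13) is jointly continuous. Write $J_K(\mu)$ for the matrix in (9) evaluated at $(M,Q)(\Theta,\Theta,\mu)$.

For any pair with $Q\succeq0$,

$$a^TJ_Ka=\max_{z\in R^K}\{2z^TMa-z^TQz-|z|^2/K\}. \tag{14}$$

Consequently, for $K\ge K_0$, the matrix $J_K$ dominates the matrix $J_{K_0}$ formed from the leading blocks of $M$ and $Q$.

**Lemma 4** *For every $\mu\in\mathcal M$, the matrix $J_K(\mu)$ is positive definite for large $K$, and $J_K^{-1}(\mu)\downarrow V_\mu$.*

*Proof.* By (14), $a^TJ_K(\mu)a$ increases to

$$\sup_hE\{2(a^TZ)h'(Y,\xi)-h^2(Y,\xi)\}, \tag{15}$$

where $h$ ranges over the span of all $g_n$. Conditioning on the past and using (4) shows that (15) is at most $J_\mu(a)$.

For the converse, note that (1) recovers the past noises from $Y$. This identity extends by continuity from finitely supported sequences to $\mathcal E$. Hence $Y$ and $\sigma X$ generate the same $\sigma$-algebra.

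List the rational linear combinations of $\Psi$ as $\chi_1=0,\chi_2,\ldots$. Partition $\{\|Y\|\le n\}$ into sets $A_1,\ldots,A_n$, according to the first index $l\le n$ maximizing $\int(2\chi_l'-\chi_l^2)\,dp$. Put

$$h(Y,x)=\sum_{l\le n}(a^TZ)1_{A_l}\chi_l(x).$$

Each $(a^TZ)1_{A_l}/w$ is a bounded function of $Y$. By uniqueness of Fourier transforms, it is an $L^2$ limit of trigonometric polynomials with finitely supported rational frequencies. Since $w$ and $wZ$ are bounded, this $h$ may be admitted in (15). Its value increases to $J_\mu(a)$ as $n\to\infty$.

By A4, $J_\mu(a)>0$ for $a\ne0$. The decreasing null spaces of $J_K(\mu)$ are therefore eventually trivial, and then $J_K^{-1}(\mu)\succeq V_\mu$.

For fixed $x$, the vectors $a_K=J_K^{-1}(\mu)x$ are bounded. If $a$ is a limit point, then for every $K_0$,

$$\lim_Kx^TJ_K^{-1}x=\lim_K(2x^Ta_K-a_K^TJ_Ka_K)\le2x^Ta-a^TJ_{K_0}a.$$

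Letting $K_0\to\infty$ bounds the limit by $x^TV_\mu x$. ∎

It follows that $\operatorname{Tr}\{WV_\mu\}$ is finite and upper semicontinuous on $\mathcal M$. Thus $v$ is finite and attained.

### B.3 Good epochs

**Lemma 5** *For every $\eta>0$ there is $r>0$ such that, with probability $1-O(N^{-4})$, epoch $k$ has these properties:*

1. *$\|Y(j-1)-\tilde Y(j-1)\|\le1/N$ for $N\le j<2N$;*
2. *$|\theta_k-\Theta'|\le cN^{-1/3}$;*
3. *$\operatorname{Tr}\{WV_K(M_s(j),Q_s(j))\}\le v+\eta$ for $1\le s\le S$ and $N+N^{3/4}\le j<2N$.*

*Proof of property 1.* The truncation error is $\lambda^{k^2}\|Y(j-1-k^2)\|$, and $E\|Y(j)\|^\delta\le c$ by A2 and A3. Markov's inequality gives a failure probability smaller than any power of $1/N$. When property 1 holds, A1 shows that truncation changes (7), and each entry of $g(j)$ and $D(j)$, by $O(1/N)$.

*Proof of property 2.* It suffices to analyze the search that produces $\theta_{k+1}$. Put $\Delta=|\theta-\Theta'|$ and $e=f(\Theta',Y)-f(\theta,Y)$. Then $we^2\le c\Delta^2$, by the bound on $\nabla f$ for $\theta$ near $\Theta$ and the bound on $f$ elsewhere.

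There are an open $\mathcal U\supset\mathcal M$ and $r,c>0$ such that

$$\int w^2e^2\,d\mu\ge c\Delta^2\qquad(\mu\in\mathcal U,\ \theta\in\mathcal T,\ |\Theta'-\Theta|\le r). \tag{16}$$

Otherwise, take a sequence along which the integral divided by $\Delta^2$ tends to zero, $\Theta'\to\Theta$, and $\mu$ converges to a regime. We may assume that $\theta$ converges and that $(\theta-\Theta')/\Delta\to a$. If the limit of $\theta$ differs from $\Theta$, the first part of A4 is violated. If it equals $\Theta$, Taylor's formula gives $E\{w^2(a^TZ)^2\}=0$ in the limiting regime, which violates the second part.

Apart from truncation and a term independent of $\theta$, the criterion (7) is the average of

$$\zeta=w\,[F(\xi+e)-F(\xi)],\qquad|\zeta|\le c\Delta.$$

The laws in $P_1$ are tight and centered, and $0<F''\le1$. Hence, uniformly over these laws,

$$c\min(e^2,1)\le\int[F(x+e)-F(x)]\,dp\le e^2/2.$$

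The conditional mean of $\zeta$ therefore lies between $cw^2e^2$ and $c'\Delta^2$.

There are $O(K^d)$ candidates, all determined before the stage begins. Apply Azuma's inequality to each of them, and Lemma 3 with uniform weights to (16). Outside an event of probability $O(N^{-5})$, the computed stage averages $\bar\zeta$ of all candidates satisfy

$$c\Delta^2-\Delta N^{-2/5}-c'/N\le\bar\zeta\le c'\Delta^2+\Delta N^{-2/5}+c'/N.$$

Suppose that the current center is within $\rho_l$ of $\Theta'$, as it is for $l=0$. For large $k$, some candidate has $\Delta\le\sqrt d\,\rho_l/K$. Since $\rho_l\ge cN^{-1/3}$, its criterion is at most $o(\rho_l^2)$. Every candidate with $\Delta>\rho_l/2$ has criterion at least $c\rho_l^2$. Thus the next center is within $\rho_{l+1}$ of $\Theta'$, and induction over the stages proves property 2.

*Proof of property 3.* By Lemma 4, the increasing open sets

$$\{\mu:\ J_K(\mu)\succ0,\ \operatorname{Tr}\{WJ_K^{-1}(\mu)\}<v+\eta\}$$

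cover $\mathcal M$. One of them, with index $K_0$, contains $\mathcal M$.

The pairs $(M,Q)(\Theta,\Theta,\mu)$ of size $K_0$, for $\mu\in\mathcal M$, form a compact set. The two strict inequalities persist for all pairs with $Q\succeq0$ within some distance $2\epsilon$ of this set. By continuity, (13) is within $\epsilon$ of the set whenever $\theta,\Theta'$ are close to $\Theta$ and $\mu$ lies in a suitable open $\mathcal U\supset\mathcal M$.

For $j\ge N+N^{3/4}$, the weights in (8) have total mass at least $1-\exp(-N^{1/4})$. After normalization they are at most $2N^{-1/4}$. Lemma 3 and a union bound place all the corresponding laws $\hat\mu$ in $\mathcal U$, except with probability $O(SN^{-5})$.

By property 1, the leading blocks of $(M_s(j),Q_s(j))$ differ by $o(1)$ from $(M,Q)(\theta_k,\Theta',\hat\mu)$. By property 2, $\theta_k$ is close to $\Theta$. Finally, (14) gives $V_K\preceq J_{K_0}^{-1}$ for $K\ge K_0$. ∎

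### B.4 Parts (a) and (b)

Let $\bar V(j)=S^{-1}\sum_sV_K(M_s(j-1),Q_s(j-1))$, and let $K_j$ be the value of $K$ at time $j$. From (9),

$$\Lambda_KM=\mathbf I-V_K/K,\qquad\Lambda_KQ\Lambda_K^T\preceq V_K. \tag{17}$$

The pairs $(D(j),g(j)g^T(j))$ lie in the convex set where $|M|\le c\sqrt K$, $Q\succeq0$ and $|Q|\le K$. Both inverses in (9) have operator norm at most $K$. Thus $\Lambda_K$ and $\Lambda_K^TW\Lambda_K$ have bounds and Lipschitz constants $cK^c$ on this set.

Apply Lemma 2 in each epoch, including the last incomplete one, to the entries of $\Lambda_KD(j)$ and to $\operatorname{Tr}\{\Lambda_K^TW\Lambda_Kg(j)g^T(j)\}$. The error in an epoch is at most

$$cK^c\big(N^{1/2}+N2^{-k/(4S)}+N/\sqrt S\big)=o(N).$$

Using (17) and the convexity of $|\cdot|_W^2$, we obtain, on every sample path,

$$\begin{aligned}R(i)&=i\,\mathbf I-\sum_{j\le i}\bar V(j)/K_j+o(i),\\ \sum_{j\le i}|\Lambda(j)g(j)|_W^2&\le\sum_{j\le i}\operatorname{Tr}\{W\bar V(j)\}+o(i).\end{aligned} \tag{18}$$

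The gain is predictable and the noise is centered. Hence

$$U(i)=\sum_{j\le i}\Lambda(j)\,g(Y(j-1),\xi(j))$$

is a martingale, with increments bounded by $cK_i^c$ up to time $i$.

Let $\Omega_i$ be the event that $|U(i)|\le i^{2/3}$ and that every epoch with $i^{1/3}\le N\le i$ has the properties of Lemma 5. By that lemma and Azuma's inequality, $\Pr\{\Omega_i^c\}=O(i^{-4/3})$.

On $\Omega_i$ we have $\operatorname{Tr}\{W\bar V(j)\}\le v+\eta$, except at $O(i^{3/4})$ instants, where $\bar V(j)\preceq K_i\mathbf I$. Therefore

$$R(i)/i=\mathbf I+o(1),\qquad\frac1i\sum_{j\le i}\operatorname{Tr}\{W\bar V(j)\}\le v+\eta+o(1). \tag{19}$$

In a good epoch, Taylor's formula, A1 and the weight $w$ give

$$g(j)+D(j)(\theta_k-\Theta')=g(Y(j-1),\xi(j))+O(\sqrt K\,N^{-2/3}). \tag{20}$$

The epochs with $N<i^{1/3}$ contain at most $2i^{1/3}$ samples. Thus, on $\Omega_i$,

$$b(i)-R(i)\Theta'=U(i)+O(K_i^c\,i^{1/3}).$$

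For large $i$, it follows that $R^{-1}(i)b(i)\in\mathcal T$ on $\Omega_i$, and that

$$\hat\Theta(i)-\Theta'=(\mathbf I+o(1))\,U(i)/i+o(i^{-1/2}). \tag{21}$$

This is $O(i^{-1/3})$, so the Borel-Cantelli lemma gives strong consistency.

By (20), replacing $g(j)$ with $g(Y(j-1),\xi(j))$ in (18) changes the sum of squares by $o(i)$ on $\Omega_i$. Off $\Omega_i$, that sum is at most $ciK_i^c$, and the estimation error is bounded. Orthogonality of martingale increments, (18), (19) and (21) now yield

$$i\,E|\hat\Theta(i)-\Theta'|_W^2\le\frac1i\sum_{j\le i}E\operatorname{Tr}\{W\bar V(j)\}+o(1)\le v+\eta+o(1). \tag{22}$$

Since $\eta$ is arbitrary, (a) follows.

Finally, let $\Theta'=\Theta$ and let the disturbance follow an ergodic regime $\mu$. The history $X(t)$ differs from its stationary version by $O(\lambda^t)$ w.p.1. By the mean ergodic theorem, the laws $\hat\mu$ used for property 3 converge to $\mu$ in probability, uniformly in $j$ and $s$.

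The proof of property 3 then bounds each of its traces by $\operatorname{Tr}\{WV_\mu\}+\eta$, with probability tending uniformly to one. Each trace is also at most $v+\eta$ outside an event of probability $O(N^{-4})$, and always at most $K\operatorname{Tr}W$. The first inequality in (22) completes the proof of (b).

### B.5 Part (c)

Invariant events are measurable with respect to the past. Hence the ergodic components of a regime are regimes with the same conditional laws. The form $J_\mu$ is the average of their forms, so by (5) the matrix $V_\mu$ is dominated by the average of their Cramér-Rao matrices. It suffices to prove the lower bound $\operatorname{Tr}\{WV_\mu\}$ for ergodic $\mu$.

*Perturbation of one law.* For $p\in P$ and $\tau\in R$, we construct a law $p^\tau$ whose translate by $-\tau$ belongs to $P_r$. We also construct a score $s_p$, with mean zero and variance $I(p)$, such that

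$$\int\big[2(\sqrt{dp^\tau}-\sqrt{dp})-\tau s_p\sqrt{dp}\,\big]^2\le\tau^2\epsilon(p,|\tau|). \tag{23}$$

The function $\epsilon$ is bounded and nondecreasing in $|\tau|$, and for each $p$ it tends to zero as $\tau\to0$.

In case (S), let $p^\tau$ be the translate of $p$ by $\tau$, and let $s_p=-p'/p$. The derivative of $\sqrt p$ has squared $L^2$ norm $I(p)/4$, so (23) follows from differentiability of translation in $L^2$. Only the class $P$ is used.

In case (F), regard $\Psi$ as a vector $\psi$, and put $\Sigma=\int\psi\psi^Tdp$ and $m=\int\psi'dp$. By A5 and compactness, $\Sigma^{-1}$ is bounded on $P$. For $|\tau|\le\tau_0$, set

$$dp^\tau=(1+\beta^T\psi)\,dp,\qquad\beta=-\Big[\int\psi(x-\tau)\psi^T(x)\,dp\Big]^{-1}\int\psi(x-\tau)\,dp.$$

Then $\beta=\tau\Sigma^{-1}m+O(\tau^2)$, uniformly in $p$. For small $\tau_0$, $p^\tau$ is a probability law. Its translate by $-\tau$ is centered, and can be coupled with $p$ at cost at most $|\tau|^\delta+c|\tau|\le r$. For $|\tau|>\tau_0$, use the translate of $p$ by $\tau$. Now (23) holds with $s_p=m^T\Sigma^{-1}\psi$, whose variance is $m^T\Sigma^{-1}m=I(p)$.

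*The experiments.* Let $\mathcal H=\{a:J_\mu(a)<\infty\}$. Since $I$ is bounded above and away from zero on $P$, this is the subspace on which $E(a^TZ)^2<\infty$. If $\mathcal H=\{0\}$, there is nothing to prove.

Draw a fictitious past $X^*(0)$ from $\mu$ and reveal it to the estimator. Extend it to $X^*(t)$ using the observed pairs $(\xi^*(t),u(t))$, where $\xi^*(t)=y(t)-f(\Theta,Y(t-1))$. Choose versions of the conditional laws of $\mu$ that belong to $P$ and $P_u$ everywhere. Let $p_t$ be the noise law corresponding to $X^*(t-1)$.

For $a\in\mathcal H$ and $t\le i$, put

$$\Theta'=\Theta+a/\sqrt i,\qquad\tau_t=f(\Theta',Y(t-1))-f(\Theta,Y(t-1)).$$

Generate $\xi^*(t)$ from $p_t^{\tau_t}$, and generate $u(t)$ from its conditional law under $\mu$ given $\xi^*(t)$ and $X^*(t-1)$. The actual noise is $\xi^*(t)-\tau_t$, so this environment belongs to $\mathcal D_r$, and to $\mathcal D_0$ in case (S). The likelihood ratio with respect to $a=0$ is

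$$\prod_{t\le i}\ell_t,\qquad \ell_t=\frac{dp_t^{\tau_t}}{dp_t}(\xi^*(t)).$$

*Asymptotic normality.* Under $a=0$, the process $X^*(t)$ is stationary and ergodic. Put $Z_t=\nabla f(\Theta,G(\Theta,X^*(t-1)))$. We claim that

$$\sum_{t\le i}\big(\tau_t-a^TZ_t/\sqrt i\,\big)^2\to0\quad\text{w.p.1}. \tag{24}$$

By A3, $\|X^*(t)\|$ grows at most polynomially. Also, $\|X(t)-X^*(t)\|=\lambda^t\|X^*(0)\|$. Thus A1 and A2 show that $\nabla f(\Theta,Y(t-1))-Z_t$ decays exponentially.

The Taylor remainder in $\tau_t$ vanishes if $f$ is affine. Otherwise it is at most $c\zeta_t/i$, where $\zeta_t=(1+\|X^*(t-1)\|)^\kappa$ is stationary and, by A5, integrable. Since $\max_{t\le i}\zeta_t=o(i)$ and $\sum_{t\le i}\zeta_t=O(i)$, (24) follows.

By (24) and the ergodic theorem,

$$\max_t|\tau_t|\to0,\qquad\sum_t\tau_t^2I(p_t)\to J_\mu(a),\qquad\sum_t\tau_t^2\epsilon(p_t,|\tau_t|)\to0.$$

For the last limit, first replace $|\tau_t|$ inside $\epsilon$ by a fixed positive number. Then let that number tend to zero and use dominated convergence.

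Put $\varrho_t=2(\sqrt{\ell_t}-1)$ and $\eta_t=a^TZ_t\,s_{p_t}(\xi^*(t))$. The $\eta_t$ are stationary ergodic martingale differences with variance $J_\mu(a)$. By (23) and (24),

$$\sum_tE\{(\varrho_t-\eta_t/\sqrt i\,)^2\mid\mathcal F_{t-1}\}\to0,$$

$$\sum_tE\{\varrho_t\mid\mathcal F_{t-1}\}=-\sum_t\int\Big(\sqrt{dp_t^{\tau_t}}-\sqrt{dp_t}\Big)^2\to-J_\mu(a)/4.$$

Lenglart's inequality and the ergodic theorem give, in probability,

$$\sum_t\varrho_t-\frac1{\sqrt i}\sum_t\eta_t\to-\frac{J_\mu(a)}4,\qquad\sum_t\varrho_t^2\to J_\mu(a),\qquad\max_t|\varrho_t|\to0.$$

Expanding $\log\ell_t=2\log(1+\varrho_t/2)$, we obtain

$$\sum_t\log\ell_t=\frac1{\sqrt i}\sum_t\eta_t-\frac12J_\mu(a)+o_P(1).$$

The first term is linear in $a$. By Billingsley's central limit theorem for stationary ergodic martingale differences [25], it converges in law to $N(0,J_\mu(a))$.

Apply Lemma 1 on $\mathcal H$ to the $W$-orthogonal projection of $\sqrt i\,(T_i-\Theta)$. This gives the lower bound $\operatorname{Tr}\{WV_\mu\}$ and completes the proof. ∎

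## C Proof of Theorem 2

The vector $Z$ is a stable linear filter of past noises and inputs, and these are uncorrelated in every regime. Hence

$$E\,ZZ^T=\Sigma_u+s\Sigma_\xi,\qquad s=E\xi^2,$$

with fixed positive semidefinite matrices $\Sigma_u$ and $\Sigma_\xi$. The sum is positive definite by A4. Moreover $\Sigma_\xi\ne0$, because the derivative of the predictor with respect to the first coefficient of $A$ or $C$ contains the latest noise.

Put $\Phi(s)=\operatorname{Tr}\{W(\Sigma_u+s\Sigma_\xi)^{-1}\}$. White noise with law $p$ has the bound $\Phi(\operatorname{var}p)/I(p)$. This is upper semicontinuous on the compact set $P$, so it has a maximizer $p_0$. Denote its variance, information and information matrix by $s_0$, $I_0$ and $J_0$.

Since $p_0$ has a density, $s_0>1-\varepsilon$. Comparison with $N(0,1)\in P$ gives

$$I_0\le\Phi(s_0)/\Phi(1)\le1/(1-\varepsilon)<L_0.$$

Choose $\tau>0$ so that $(1-\varepsilon)N(0,1)+\varepsilon N(0,\tau^2)$ has variance below $s_0$. Mixing a sufficiently small amount of this law into $p_0$ gives $p_1\in P$ with variance $s_1<s_0$.

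Let $\chi(Z)=\max(0,1-|Z|/\rho)$, and generate the noise from the conditional law $(1-\chi(Z))p_0+\chi(Z)p_1$. The resulting chain on $\mathcal E$ is Feller, and its laws are tight because $E\,L(X(t))\le c$. By the Krylov-Bogolyubov theorem it has an invariant law $\mu$, which is a regime.

In this regime $\bar\chi=E\chi(Z)>0$. Otherwise the noise would be white with law $p_0$. Zero would then belong to the support of $Z$, contradicting $\bar\chi=0$.

We have $E\xi^2=s_0-\bar\chi(s_0-s_1)$. By convexity, the conditional information is at most $I_0+L_0\chi(Z)$. The information matrix $J$ of $\mu$ therefore satisfies

$$J\preceq J_0-\bar\chi\big[I_0(s_0-s_1)\Sigma_\xi-L_0\rho^2\mathbf I\big].$$

Put $H=J_0^{-1}WJ_0^{-1}\succ0$. Convexity of $J\mapsto\operatorname{Tr}\{WJ^{-1}\}$ gives

$$\operatorname{Tr}\{WJ^{-1}\}-\operatorname{Tr}\{WJ_0^{-1}\}\ge\bar\chi\big[I_0(s_0-s_1)\operatorname{Tr}\{H\Sigma_\xi\}-L_0\rho^2\operatorname{Tr}H\big].$$

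The right side is positive for small $\rho$. ∎
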